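# Rewire, Then Solve: Reactive Reinforcement Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhard, Vernade and Muehlebach (2026) proved that Committed Q-learning finds an optimal reactive policy of a rewire-robust environment in the limit. We prove a finite-time theorem under a strictly weaker condition, *entrance-robustness*, which also has an approximate form. With $S$ features, $A$ options, expected episode length at most $H$ and robustness margin $\Delta\le1$, a polynomial-time algorithm returns an optimal reactive policy after $\tilde O(SA(H^4/\Delta^2+H^5/\Delta))$ episodes. The bound does not involve the number of hidden states, and no exploratory policy is assumed. We also prove a lower bound of $\tilde\Omega(SAH^2/\Delta^2)$, which holds even for a coarse approximation of the optimum. The dependence on $S$, $A$ and $\Delta$ is therefore optimal up to logarithms, while a gap in $H$ remains. Without a margin, rewire-robust environments can require exponentially many episodes.

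## 1 Introduction

An agent that learns from interaction rarely sees the state of its environment. It sees a feature, which many states may share. The simplest thing it can learn is a *reactive* policy, which chooses a distribution over actions (an *option*) from the current feature alone. Even this is NP-hard in general (Littman, 1994) and can take exponentially many samples (Krishnamurthy et al., 2016). Efficient learning needs structure.

Eberhard, Vernade and Muehlebach (2026), cited below as EVM, proposed such a structure. A *rewiring* alters the hidden states through which features are entered. An environment is *rewire-robust* if the optimal policies of its rewirings are optimal in the environment itself. Their Committed Q-learning follows a fixed behavior policy and holds each option until the feature changes. It converges to the solution of one particular rewiring, and hence to an optimal reactive policy under rewire-robustness (EVM, Theorem 3.5). That theorem gives no rate, and its extension to approximately robust environments is left open.

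Consider a corridor of $k$ distinguishable cells. In each cell, one of two actions advances and the other ends the episode. This is an MDP, so it is rewire-robust. Yet any behavior policy fixed in advance reaches the end with probability at most $2^{-k}$ for some labeling of the actions. A fixed behavior policy can thus be as slow as testing every reactive policy, which needs no robustness at all.

Adaptive exploration meets two obstacles. Changing the behavior changes how features are entered, so two options may be compared on different hidden states. Also, a feature that is easy to reach in the rewiring may be nearly unreachable in the real environment, where the data must be collected.

Our approach is to let exploration choose the rewiring. We treat the entrance distributions as the moves of an opponent who keeps the agent away from poorly sampled features. If the agent cannot get there, the entrances it met along the way define a rewiring in which no policy can get there. Replaying earlier behavior policies then gives independent samples from this rewiring, with good coverage of all policies. In this way we approximately solve a rewiring of *every* environment in polynomial time. Robustness is used only to transfer the solution back.

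## 2 Preliminaries

We use the model of EVM. An environment $\mathcal E$ has a finite state space $\mathcal X$, a terminal state, a finite action space $\mathcal U$, an initial distribution $p_0$ and transition probabilities $p(x'\mid x,u)$. Every state is reachable. The agent observes $z_t=\varphi(x_t)\in\mathcal Z$, or $z^\bot$ upon termination. A transition into feature $z$ pays $r(z)\in[-1,1]$, with $r(z^\bot)=0$.

The options form a finite set $\Omega$ of distributions on $\mathcal U$. Put $S=|\mathcal Z|$ and $A=|\Omega|\ge2$. A reactive policy $\pi:\mathcal Z\to\Omega$ has expected return $J(\pi)$. It is *$\eta$-optimal* if $J(\pi)\ge J^\star-\eta$, where $J^\star=\max_\pi J(\pi)$.

A *sojourn* is a maximal stretch of time spent in one feature. A *behavior policy* $\beta$ draws an option from $\beta(\cdot\mid z)$ when a sojourn in $z$ begins, and keeps it for that sojourn. The outcome of a sojourn is its duration $D\ge1$, the total reward $R$ of its $D$ transitions, and the next feature $z'$. We write $\mathbb E_{\nu,\omega}$ for the expectation over this outcome when the first state has law $\nu$ and the option is $\omega$.

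Let $\mathcal X_z=\varphi^{-1}(z)$. Restrict to $\mathcal X_z$ the measures $p_0$ and $p(\cdot\mid x,u)$ with $x\notin\mathcal X_z$, and normalize those that are nonzero. Their convex hull is the *entrance set* $K_z$. Conditioning on the history up to the preceding state and action gives the following fact.

**(E)** Under a behavior policy, given that the $i$-th sojourn is in $z$, its first state has a law in $K_z$. The same holds given that a sojourn in $z$ begins at time $t$.

For $\sigma\in K=\prod_zK_z$, let $\mathcal E_\sigma$ be the environment in which the state is redrawn from $\sigma_z$ whenever a sojourn in $z$ begins. In the terminology of EVM, this is a quasi-Markov rewiring of $\mathcal E$. Its sojourns form a semi-Markov decision process on $\mathcal Z$. We denote its returns by $J_\sigma$ and $J_\sigma^\star$.

Let $K^h$ be the set of $\sigma$ for which every reactive policy has expected episode length at most $h$ in $\mathcal E_\sigma$, from every state. We call $\sigma$ *proper* if it lies in some $K^h$.

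**Notation.** The initial feature distribution is $\hat p_0$, and $a\wedge b=\min\{a,b\}$. The symbol $\lesssim$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide polylogarithmic factors in the displayed parameters and $1/\delta$. They never hide a dependence on $|\mathcal X|$.

## 3 Main results

**Assumption 3.1.** For an integer $H$, every behavior policy has expected episode length at most $H$ in $\mathcal E$, from every state.

Such an $H$ exists whenever all reactive policies terminate almost surely, which is the assumption of EVM (Lemma B.1). We assume nothing about episode lengths in the rewirings.

**Definition 3.2 (Entrance-robustness).** For $\eta\ge0$, the environment is *$\eta$-entrance-robust* if, for each proper $\sigma$, every optimal policy of $\mathcal E_\sigma$ is $\eta$-optimal in $\mathcal E$. Its *margins* are

$$
\Delta_h(\eta)=\inf\{J_\sigma^\star-J_\sigma(\pi):\sigma\in K^h,\ J(\pi)<J^\star-\eta\},\qquad \Delta(\eta)=\inf_h\Delta_h(\eta).
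$$

Rewire-robustness implies $0$-entrance-robustness, since each $\mathcal E_\sigma$ is a rewiring. The converse fails. The environment in Lemma B.6 of EVM is not rewire-robust, but in every $\mathcal E_\sigma$ its optimal first action wins by the same positive amount. An $\eta$-entrance-robust environment has $\Delta_h(\eta)>0$ for every $h$. It has $\Delta(\eta)>0$ if all $\sigma$ are proper, as in discounted problems (Lemma B.4).

**The algorithm.** Given $H$ and $\varepsilon,\delta\in(0,1)$, define, for an integer $\ell\ge1$,

$$
\begin{gathered}
N=2^\ell,\quad L=4H\ell,\quad h=5L\ell,\quad T=2h\ell,\quad \iota=\log(8SAN^2/\delta),\\
\gamma=\frac1{20L},\quad B=\frac{6LA}{\gamma},\quad c=\frac{4B\iota}{\gamma},\quad b_j=c(1+\gamma)^j,\\
\kappa=\frac{50ScL\ell}{N},\quad \Gamma=400SAL^2\ell,\quad M_i=\left\lceil\frac{C_0\iota\Gamma T^2}{\varepsilon^i}\right\rceil\quad(i=1,2).
\end{gathered}
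$$

Here $C_0\ge1$ is a sufficiently large absolute constant. We take the least $\ell$ with $\kappa h\le\varepsilon/12$. Then $h=\tilde O(H)$, $N=\tilde O(SAH^5/\varepsilon)$ and $N\ge8h^2/\varepsilon$.

The first phase ignores rewards. Its variable $V(z)$ measures how much uncertainty can still be reached from $z$.

> **Algorithm 1: Committed exploration**
>
> Set $V=1$ on $\mathcal Z$ and $V(z^\bot)=1/N$. For each $z$, set the batch index $j(z)$ and the sums $n(z),G(z),Y(z,\cdot)$ to zero. For $k=1,\dots,N$:
>
> 1. Run one episode with
> $$\beta_k(\omega\mid z)=(1-\gamma)\frac{e^{\gamma Y(z,\omega)/B}}{\sum_{\omega'}e^{\gamma Y(z,\omega')/B}}+\frac\gamma A.$$
> 2. For each sojourn $(z,\omega,D,z')$ that began at a time $t<L$, put $w=e^{t/L}$ and $g=e^{(D\wedge L)/L}V(z')$. Add $w$ to $n(z)$, $wg$ to $G(z)$, and $wg/\beta_k(\omega\mid z)$ to $Y(z,\omega)$.
> 3. Close the batch of each $z$ with $n(z)\ge b_{j(z)}$, as follows. If $(G(z)+c)/b_{j(z)+2}<V(z)$, assign this number to $V(z)$, and let $I_z$ be the interval of episodes since the sums of $z$ were last reset. In either case, increment $j(z)$ and reset these sums to zero.
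>
> Return $\mathcal Z_\circ=\{z\in\mathcal Z:V(z)\le1/2\}$, the policies $\beta_k$ and the intervals $I_z$.

A *probe* is one further episode of the following kind. Draw $k$ uniformly from $\{1,\dots,N\}$. Draw $t\in\{0,\dots,L-1\}$ with probability $e^{t/L}/W$, where $W=\sum_{t<L}e^{t/L}\le2L$. Follow $\beta_k$, with one exception. If a sojourn begins at time $t$ in some $z\in\mathcal Z_\circ$ with $k\in I_z$, draw its option uniformly and report $(z,\omega,\tilde R,z')$, where $\tilde R$ is $R$ clipped to $[-L,L]$. Otherwise report nothing.

For a function $f(\tilde R,z')$, the table $\mathrm{LCB}_M[f]$ is computed from $M$ fresh probes. If the pair $(z,\omega)$ receives $n\ge2$ reports, on which $f$ has mean $\bar f$ and sample variance $s^2$, its entry is

$$
\max\Big\{-2h,\ \bar f-s\sqrt{2\iota/n}-\frac{10h\iota}{n-1}\Big\}.
$$

If $n<2$, the entry is $-2h$.

> **Algorithm 2: Q-iteration from probes**
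>
> Set $v=-h$ on $\mathcal Z_\circ$ and $v=0$ elsewhere, and choose $\hat\pi$ arbitrarily. A *sweep with* $q$ does the following for each $z\in\mathcal Z_\circ$: if $\max_\omega q(z,\omega)>v(z)$, it sets $v(z)$ to this maximum and $\hat\pi(z)$ to a maximizer.
>
> 1. Repeat $T$ times: sweep with $q=\mathrm{LCB}_{M_1}[\tilde R+v(z')]$.
> 2. Set $\bar v=v$ and $\bar q=\mathrm{LCB}_{M_2}[\tilde R+\bar v(z')]$.
> 3. Repeat $T$ times: sweep with $q=\bar q+\mathrm{LCB}_{M_1}[v(z')-\bar v(z')]$.
>
> Return $\hat\pi$.

**Theorem 3.3.** *Under Assumption 3.1, Algorithms 1 and 2 run in polynomial expected time and use*

$$
\tilde O\left(SA\left(\frac{H^4}{\varepsilon^2}+\frac{H^5}{\varepsilon}\right)\right)
$$

*episodes. With probability at least $1-\delta$, there is a $\sigma\in K^h$ such that $\hat\pi$ is $\varepsilon$-optimal in $\mathcal E_\sigma$. Moreover:*

*(a) On this event, $\hat\pi$ is $\eta$-optimal in $\mathcal E$ whenever $\varepsilon<\Delta_h(\eta)$. In particular, it is an optimal reactive policy if $\varepsilon<\Delta(0)$.*

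*(b) On this event, if every $K_z$ has total variation diameter at most $\zeta$, then $\hat\pi$ is $(\varepsilon+4\zeta Hh)$-optimal in $\mathcal E$.*

*(c) Suppose $\mathcal E$ is $\eta$-entrance-robust. Run the algorithms with inputs $H=i$ and $\varepsilon=\delta=2^{-i}$ for $i=1,2,\dots$. Almost surely, all but finitely many outputs are $\eta$-optimal in $\mathcal E$.*

*Proof.* See Section 5. ∎

Part (c) with $\eta=0$ gives the almost-sure optimality of EVM under the weaker condition, with no knowledge of $H$ or of the margin. The case $\eta>0$ and part (b) address their question about approximate robustness. Quasi-Markov environments have $\zeta=0$ and need no margin.

**Sharpness.** One might expect the margin to matter only when an exactly optimal policy is wanted. It matters even at accuracy proportional to $H$. In the next two results, $\Omega=\mathcal U$, and the learner may use arbitrary history-dependent policies and unlimited computation. A *generalized* rewiring (EVM, Definition 3.6) may use arbitrary entrance distributions.

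**Theorem 3.4.** *Let $m\ge1$, $S\ge m+2$, $H\ge\max\{12m,3\lceil\log_2S\rceil\}$ and $0<\Delta\le H/(24m^2)$. There is a family of generalized rewire-robust environments with at most $S$ features and $A$ actions, satisfying Assumption 3.1 and $\Delta(0)\ge\Delta$, with the following property. If a learner uses $n$ episodes and returns an $(H/13)$-optimal policy with probability at least $1/2$ in each of them, then*

$$
n+1\ge\frac S{24m}\min\left\{A^m,\frac{AH^2}{288m^4\Delta^2}\right\}.
$$

*Proof.* See Appendix C. ∎

The choice $m=\lceil1+2\log_2(H/\Delta)\rceil$, when admissible, gives $\tilde\Omega(SAH^2/\Delta^2)$. Taking $m$ as large as allowed and $\Delta$ small gives a bound exponential in $\min\{S,H\}$.

The weakest condition in the theorem of EVM is $\pi$-rewire-robustness, which concerns only the rewiring induced by one behavior policy. It admits no polynomial bound, even with a constant margin.

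**Proposition 3.5.** *For each $m\ge2$ there is a family of environments with $A=2$ and $S=H=37m+1$ with two properties. In the rewiring induced by the uniform behavior policy, every policy that is suboptimal in $\mathcal E$ loses at least $1/3$. Finding a $(1/3)$-optimal policy with probability $1/2$ throughout the family takes at least $2^{m-2}-1$ episodes.*

*Proof.* See Appendix C. ∎

Like EVM (Lemma 4.4), we measure optimality by $J$. Appendix D gives a polynomial guarantee when robustness is required only of policies that are optimal from every feature.

## 4 Covered rewirings

We now show that Algorithm 1 selects a rewiring with short episodes that is covered by the probes. No robustness is used.

Let $V_k$ be the value of $V$ during episode $k$, and let $V$ be its final value. Thus $V\le V_k\le1$. Let $n_k(z)$, $G_k(z)$ and $Y_k(z,\omega)$ be the increments made in episode $k$. They satisfy

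$$
n_k(z)\le2L,\qquad Y_k(z,\omega)\le B,\qquad \sum_\omega\beta_k(\omega\mid z)Y_k(z,\omega)=G_k(z).
$$

Write $\bar n_k$ and $\bar Y_k$ for their expectations given the earlier episodes, and $z_0^k$ for the first feature of episode $k$. Call an episode *long* if it has more than $L$ steps. This has conditional probability at most $1/N$ by Lemma B.1.

By Lemma A.1 and a union bound, the following hold with probability at least $1-\delta/2$, for all $z$, $\omega$ and intervals $I\subseteq\{1,\dots,N\}$:

$$
(1-\gamma)\sum_{k\in I}\bar Y_k(z,\omega)\le\sum_{k\in I}Y_k(z,\omega)+\frac{B\iota}\gamma,\tag{1}
$$

$$
\sum_{k\in I}n_k(z)\le(1+\gamma)\sum_{k\in I}\bar n_k(z)+\frac{2L\iota}\gamma,\tag{2}
$$

$$
\sum_{k=1}^N\hat p_0^\top V_k\le2\sum_{k=1}^NV_k(z_0^k)+4\iota,\qquad \#\{\text{long episodes}\}\le2+\iota.\tag{3}
$$

We work on this event. The first lemma says that little uncertainty is reachable from the start.

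**Lemma 4.1.** $\hat p_0^\top V\le\kappa$.

*Proof.* Fix $z$. The total weight $\sum n_k(z)$ of batch $j$, closed or not, is at most $b_j+2L\le b_{j+1}$. If batch $j$ closes with gain $G$, then $V_k(z)\le(G+c)/b_{j+2}$ throughout batch $j+1$. That batch therefore contributes at most $G+c$ to $\sum_kn_k(z)V_k(z)$. Batch $0$ contributes at most $b_1\le2c$.

Batch $j$ can close only if $b_j\le2LN$. This implies $(1+\gamma)^j\le N$, and so $j\le\ell/\gamma=20L\ell$. Hence

$$
\sum_k\big(n_k(z)V_k(z)-G_k(z)\big)\le c(20L\ell+3).\tag{4}
$$

Now fix an episode $k$, and number the sojourns that begin before time $L$ as $0,\dots,q$. Their weights and gains satisfy $w_0=1$ and $w_ig_i\le w_{i+1}V_k(z_{i+1})$ for $i<q$. Therefore

$$
\sum_z\big(n_k(z)V_k(z)-G_k(z)\big)=\sum_{i=0}^qw_i\big(V_k(z_i)-g_i\big)\ge V_k(z_0^k)-e^2V_k(z_{q+1}).
$$

Unless the episode is long, $z_{q+1}=z^\bot$ and $V_k(z_{q+1})=1/N$. Summing over $k$ and using (3) and (4),

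$$
N\hat p_0^\top V\le2Sc(20L\ell+3)+2e^2(3+\iota)+4\iota\le50ScL\ell.\qquad∎
$$

Next we extract entrance distributions from the batches. Let

$$
\nu_k(x)=\sum_{t<L}e^{t/L}\,\mathbb P_{\beta_k}\{\text{a sojourn begins at time }t\text{ in state }x\}.
$$

For $z\in\mathcal Z$ with $V(z)<1$, the interval $I_z$ is defined. Put

$$
m_z=\sum_{k\in I_z}\bar n_k(z),\qquad \hat\sigma_z(x)=\frac1{m_z}\sum_{k\in I_z}\nu_k(x)\quad(x\in\mathcal X_z).
$$

Here $m_z>0$ by (2), and $\hat\sigma_z\in K_z$ by (E). The next lemma controls all options under this one entrance distribution.

**Lemma 4.2 (Certificate).** *If $z\in\mathcal Z$ and $V(z)<1$, then for every $\omega$,*

$$
V(z)\ge\mathbb E_{\hat\sigma_z,\omega}\big[e^{(D\wedge L)/(2L)}V(z')\big]+\frac c{4m_z}.\tag{5}
$$

*Proof.* Let $I_z$ be batch $j$, with final sums $G$ and $Y(\omega)$. Consider the potential $\log\sum_\omega e^{\gamma Y(z,\omega)/B}$, which equals $\log A$ when the batch opens. We have $e^x\le1+(1+\gamma)x$ on $[0,\gamma]$, and the softmax probabilities are at most $\beta_k/(1-\gamma)$. Episode $k$ thus raises the potential by at most $\frac\gamma B\frac{1+\gamma}{1-\gamma}G_k(z)$. This gives the Exp3 inequality

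$$
Y(\omega)\le\frac{1+\gamma}{1-\gamma}G+\frac{B\log A}\gamma.
$$

Given the feature, each option is drawn independently of the hidden state. Hence

$$
\bar Y_k(z,\omega)=\sum_{x\in\mathcal X_z}\nu_k(x)\,\mathbb E_{x,\omega}\big[e^{(D\wedge L)/L}V_k(z')\big].
$$

Put $F=\mathbb E_{\hat\sigma_z,\omega}[e^{(D\wedge L)/L}V(z')]$. Since $V_k\ge V$, these conditional means sum over $I_z$ to at least $m_zF$. By (1) and $2B\iota/\gamma=c/2$,

$$
G+\frac c2\ge\frac{(1-\gamma)^2}{1+\gamma}m_zF.
$$

The batch has weight at least $b_j$, and $2L\iota/\gamma\le\gamma b_j$. So (2) gives $b_{j+2}\le\frac{(1+\gamma)^3}{1-\gamma}m_z\le2m_z$. Consequently,

$$
V(z)=\frac{G+c}{b_{j+2}}\ge\frac{(1-\gamma)^3}{(1+\gamma)^4}F+\frac c{4m_z}.
$$

The factor in front of $F$ is at least $e^{-10\gamma}=e^{-1/(2L)}$. As $D\wedge L\ge1$, (5) follows. ∎

**Lemma 4.3 (Covered rewiring).** *There is a $\sigma\in K^h$ with the following properties.*

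1. *For $z\in\mathcal Z_\circ$, a probe reports the pair $(z,\omega)$ with probability $\mu(z)=m_z/(NWA)$. Given this, the reported sojourn is distributed as in $\mathcal E_\sigma$.*
2. *In $\mathcal E_\sigma$, every reactive policy $\pi$ reaches $\mathcal Z\setminus\mathcal Z_\circ$ with probability at most $2\kappa$.*
3. *Let $d_\pi(z)$ be the expected number of sojourns of $\pi$ in $z$, in $\mathcal E_\sigma$, before it is first outside $\mathcal Z_\circ$. Then $\sum_{z\in\mathcal Z_\circ}d_\pi(z)/\mu(z)\le\Gamma$.*

*Proof.* Since $m_z\le2LN$ and $c\ge8L$, (5) gives $V\ge1/N$. Thus $\lambda^1=4L\log(NV)$ is nonnegative. Where $V(z)<1$, Jensen's inequality applied to (5), followed by Lemma B.1, gives

$$
\lambda^1(z)\ge\mathbb E_{\hat\sigma_z,\omega}[2(D\wedge L)+\lambda^1(z')]\ge\mathbb E_{\hat\sigma_z,\omega}[D+\lambda^1(z')].
$$

Take $\sigma^0$ and $\lambda^0$ from Lemma B.2, and put $\lambda^2=4L\log(N/2)+\lambda^0$. Define $\sigma_z=\hat\sigma_z$ if $\lambda^1(z)\le\lambda^2(z)$, and $\sigma_z=\sigma_z^0$ otherwise. The first case includes all of $\mathcal Z_\circ$. It excludes $V(z)=1$, because $\lambda^0\le H<4L\log2$.

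In both cases, $\lambda=\lambda^1\wedge\lambda^2$ satisfies $\lambda(z)\ge\mathbb E_{\sigma_z,\omega}[D+\lambda(z')]$ for all $\omega$. Summing over sojourns, the expected length from $\sigma_z$ is at most $\lambda(z)\le4L\ell$. Starting in an arbitrary state adds one sojourn, of expected duration at most $H$. Hence $\sigma\in K^h$.

A probe reports a sojourn with first state $x\in\mathcal X_z$ and option $\omega$ with probability $\sum_{k\in I_z}\nu_k(x)/(NWA)$. This proves the first property.

Finally, drop the exponential factor in (5) and sum along a trajectory of $\pi$ in $\mathcal E_\sigma$, until it is first outside $\mathcal Z_\circ$. With Lemma 4.1,

$$
\kappa\ge\hat p_0^\top V\ge\sum_{z\in\mathcal Z_\circ}\frac{c\,d_\pi(z)}{4m_z}+\frac12\mathbb P\{\pi\text{ reaches }\mathcal Z\setminus\mathcal Z_\circ\}.
$$

This gives the second property. It also gives the third, because $4NWA\kappa/c\le\Gamma$. ∎

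## 5 Proof of Theorem 3.3

The algorithms use $N+2TM_1+M_2$ episodes, which is within the stated bound. Each episode takes polynomial expected time.

Condition on a run of Algorithm 1 satisfying (1)–(3), and fix $\sigma$ from Lemma 4.3. The probes are now independent samples from a fixed MDP $\mathcal M$. Its states are $\mathcal Z_\circ$, its transitions are the sojourns of $\mathcal E_\sigma$, its rewards are $\tilde R$, and it stops on leaving $\mathcal Z_\circ$. We write $\mathbb E_{z,\omega}$ for $\mathbb E_{\sigma_z,\omega}$.

Let $v_\pi$ be the value function of $\pi$ in $\mathcal M$, extended by zero. All policies are proper and $|v_\pi|\le h$. Let $\pi_\star$ be optimal from every state of $\mathcal M$, with value $v_\star$. Clipping changes the expected reward of a sojourn by at most $H/N\le\kappa$ (Lemma B.1). Stopping changes the expected return by at most $2\kappa h$ (Lemma 4.3). So, for every $\pi$,

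$$
|J_\sigma(\pi)-\hat p_0^\top v_\pi|\le3\kappa h\le\varepsilon/4.\tag{6}
$$

**Lemma 5.1.** *With conditional probability at least $1-\delta/2$, we have $\hat p_0^\top(v_\star-v_{\hat\pi})\le\varepsilon/2$.*

*Proof.* **The iterates are lower bounds.** Suppose the conclusion of Lemma B.3 has held for every table computed so far. Then each sweep has used a table with $q(z,\omega)\le\mathbb E_{z,\omega}[\tilde R+v(z')]$. Since $v$ only increases, each $z\in\mathcal Z_\circ$ satisfies

$$
v(z)=-h\qquad\text{or}\qquad v(z)\le\mathbb E_{z,\hat\pi(z)}[\tilde R+v(z')].
$$

Thus $(v-v_{\hat\pi})^+\le P_{\hat\pi}(v-v_{\hat\pi})^+$, where $P_{\hat\pi}$ is the row-substochastic transition matrix of $\hat\pi$ on $\mathcal Z_\circ$. Iterating and using properness,

$$
-h\le v\le v_{\hat\pi}\le v_\star\le h.
$$

The next function passed to $\mathrm{LCB}$ therefore takes values in $[-2h,2h]$, and Lemma B.3 applies to it. By induction, its conclusion holds for all tables, except with probability at most $6SA(2T+1)e^{-\iota}\le\delta/2$.

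**Error propagation.** From here on, vectors are restricted to $\mathcal Z_\circ$, their products and roots are entrywise, and variances are taken under $\pi_\star$. Put

$$
P=P_{\pi_\star},\qquad \Psi=\sum_{i<T}P^i,\qquad d=d_{\pi_\star},\qquad a_i=\frac{\iota}{M_i\mu}.
$$

Since $d^\top=\hat p_0^\top\sum_{i\ge0}P^i$, we have $d^\top P\le d^\top$ and $\hat p_0^\top\Psi\le d^\top$. Also $\Psi\mathbf 1\le h$ and $d^\top\mathbf 1\le h$. Markov's inequality gives $P^{2h}\mathbf 1\le1/2$, and so $P^T\mathbf 1\le1/N$. By Lemma 4.3,

$$
d^\top a_i\le\frac{\varepsilon^i}{C_0T^2}.\tag{7}
$$

If a sweep underestimates $\mathbb E_{z,\pi_\star(z)}[\tilde R+v(z')]$ by at most $y(z)$, then $v_\star-v_{\rm new}\le P(v_\star-v)+y$. After $T$ such sweeps,

$$
v_\star-v\le\Psi y+2h/N.\tag{8}
$$

**Step 1 of the algorithm.** The estimation error is at most $4h$. Together with Lemma B.3, this lets us take $y\lesssim h\sqrt{a_1}$. Put $\chi=v_\star-\bar v\ge0$. By (8) and Cauchy–Schwarz, $\chi^2\lesssim h^3\Psi a_1+h^2/N^2$. Hence

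$$
d^\top P\chi^2\le d^\top\chi^2\lesssim h^3T\,d^\top a_1+h^3/N^2\lesssim T^2\varepsilon.\tag{9}
$$

**Steps 2 and 3.** Here $0\le v-\bar v\le\chi$, so Lemma B.3 lets us take

$$
y\lesssim\sqrt{\operatorname{Var}[\tilde R+\bar v(z')]\,a_2}+\sqrt{(P\chi^2)\,a_1}+h(a_1+a_2).
$$

Let $\tau$ be the episode length of $\pi_\star$ in $\mathcal E_\sigma$, with $\pi_\star$ extended arbitrarily outside $\mathcal Z_\circ$. From $\tau^2\le2\sum_{t<\tau}(\tau-t)$ we get $\mathbb E\tau^2\le2h^2$. In $\mathcal M$, the terms $\tilde R_i+v_\star(z_{i+1})-v_\star(z_i)$ are martingale differences whose sum is the centered return. Therefore

$$
d^\top\operatorname{Var}[\tilde R+v_\star(z')]\le\mathbb E\tau^2\le2h^2.
$$

With (9), it follows that $d^\top\operatorname{Var}[\tilde R+\bar v(z')]\le4h^2+2d^\top P\chi^2\lesssim T^2$. Cauchy–Schwarz, (7) and (9) now give

$$
d^\top y\lesssim\sqrt{T^2\,d^\top a_2}+\sqrt{T^2\varepsilon\,d^\top a_1}+h\,d^\top(a_1+a_2)\lesssim\varepsilon/\sqrt{C_0}.
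$$

The hidden constants do not depend on $C_0$, so $d^\top y\le\varepsilon/4$ for large $C_0$. Since $2h/N\le\varepsilon/4$ and $v\le v_{\hat\pi}$, the claim follows from (8). ∎

By (6) and Lemma 5.1, $\hat\pi$ is $\varepsilon$-optimal in $\mathcal E_\sigma$ with probability at least $1-\delta$. Part (a) follows from Definition 3.2.

For (b), fix $\pi$ and let $f(x)\in[-h,h]$ be its value in $\mathcal E_\sigma$ from state $x$. Then $f(x)=\mathbb E_{x,\pi(\varphi(x))}[R+\sigma_{z'}^\top f]$, where the last term is zero at termination. Run $\pi$ in $\mathcal E$, and let its $i$-th sojourn begin in state $x_i$ with feature $z_i$. Telescoping gives

$$
J(\pi)-J_\sigma(\pi)=\mathbb E\sum_i\big(f(x_i)-\sigma_{z_i}^\top f\big).
$$

By (E), each term has conditional mean at most $2\zeta h$ in absolute value, given $z_i$. There are at most $H$ terms in expectation. Thus $|J(\pi)-J_\sigma(\pi)|\le2\zeta Hh$ for all $\pi$, which proves (b).

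For (c), Assumption 3.1 holds with $H=i$ for all large $i$. The parameter $h$ of run $i$ grows polynomially in $i$. By Lemma B.4, $2^{-i}<\Delta_h(\eta)$ for all large $i$. Part (a) and the Borel–Cantelli lemma finish the proof. ∎

## 6 Related work

The closest work is EVM, to whom we owe rewirings, quasi-Markov environments and the use of commitment. Earlier optimality guarantees for Q-learning under aggregation assume that optimal values are nearly constant on each feature. This holds for both the asymptotic theory (Majeed and Hutter, 2018) and the regret bound of Dong et al. (2019). Kara and Yüksel (2023) prove convergence in non-Markovian environments under ergodicity conditions. Starre et al. (2023) analyze R-MAX when aggregated states have similar dynamics. Cipollone et al. (2025) also study entrance states, with an abstract model supplied as input. We know of no earlier finite-sample bound, upper or lower, for rewire-robust environments.

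Treating the state within an aggregate as an adversary is an established idea in planning (Kwiatkowska et al., 2006; Petrik and Subramanian, 2014). Algorithm 1 builds on V-learning, which places an adversarial bandit at each state, and on its use of monotone values to extract Markov strategies (Jin et al., 2021). It also uses Exp3 (Auer et al., 2002), slowly growing batches (Zhang et al., 2020) and bonuses of order $1/n$ (Ménard et al., 2021). Games with an unobserved opponent are studied by Tian et al. (2021) and Liu et al. (2026), who bound regret relative to a value of the game. We use the game to select a strategy for the opponent that can be sampled afterwards.

Separating exploration from planning follows Jin et al. (2020), and the coverage criterion in Lemma 4.3 resembles that of Li et al. (2024). Algorithm 2 adapts the monotone variance-reduced value iteration of Sidford et al. (2018), with the total variance argument of Azar et al. (2013). Our lower bounds use hidden combination locks, as in Krishnamurthy et al. (2016). The new element in Theorem 3.4 is a return trip through the lock, which makes it robust to every rewiring.

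## 7 Conclusion

Every environment with short episodes has a quasi-Markov rewiring that can be found and approximately solved with polynomially many episodes. This turns robustness to rewiring, exact or approximate, into a finite-time guarantee. The lower bounds show that a margin is needed, and that robustness to a single prescribed rewiring is not enough.

Two questions remain. Our upper and lower bounds differ by a factor $H^2$ for $\Delta\le1/H$, and by at most $H^3$ for $\Delta\le1$, up to logarithms. Also, Theorem 3.4 relies on revisiting features. We do not know whether rewire-robust environments with an acyclic feature graph can be learned efficiently without a margin.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning.*
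- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry.* Springer.
- Cipollone, Iocchi, Leonetti (2025). Realizable abstractions: Near-optimal hierarchical reinforcement learning. arXiv:2512.04958.
- Dong, Van Roy, Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Eberhard, Vernade, Muehlebach (2026). Commit to the bit: Reactive reinforcement learning done right. *ICML.* arXiv:2605.28276.
- Jin, Krishnamurthy, Simchowitz, Yu (2020). Reward-free exploration for reinforcement learning. *ICML.*
- Jin, Liu, Wang, Yu (2021). V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Kara, Yüksel (2023). Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.
- Krishnamurthy, Agarwal, Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS.*
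- Kwiatkowska, Norman, Parker (2006). Game-based abstraction for Markov decision processes. *QEST.*
- Li, Yan, Chen, Fan (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT.*
- Littman (1994). Memoryless policies: Theoretical limitations and practical results. *SAB.*
- Liu, Luo, Ratliff, Zhang (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
- Majeed, Hutter (2018). On Q-learning convergence for non-Markov decision processes. *IJCAI.*
- Maurer, Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT.*
- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML.*
- Petrik, Subramanian (2014). RAAM: The benefits of robustness in approximating aggregated MDPs in reinforcement learning. *NeurIPS.*
- Shapley (1953). Stochastic games. *PNAS.*
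- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS.*
- Starre, Loog, Congeduti, Oliehoek (2023). An analysis of model-based reinforcement learning from abstracted observations. *TMLR.*
- Tian, Wang, Yu, Sra (2021). Online learning in unknown Markov games. *ICML.*
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS.*

## Appendix A: Auxiliary results

**Lemma A.1 (Multiplicative Chernoff bound).** *Let $X_1,\dots,X_n\in[0,b]$ be adapted, with conditional means $\bar X_k$, and let $\theta\in(0,1]$. Each of the inequalities*

$$
(1-\theta)\sum_k\bar X_k\le\sum_kX_k+\frac{b\iota}\theta,\qquad \sum_kX_k\le(1+\theta)\sum_k\bar X_k+\frac{b\iota}\theta
$$

*fails with probability at most $e^{-\iota}$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\theta X_k/b}$ is at most $e^{(\pm\theta+\theta^2)\bar X_k/b}$. Apply Markov's inequality to the resulting supermartingales. ∎

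**Theorem A.2 (Maurer and Pontil, 2009, Theorems 4 and 10).** *Take $n\ge2$ independent copies of a variable $X$ with values in an interval of length $b$. Let $\bar X$ be their mean and $s^2$ their unbiased sample variance. With probability at least $1-5e^{-\iota}$,*

$$
|\bar X-\mathbb EX|\le s\sqrt{\frac{2\iota}n}+\frac{7b\iota}{3(n-1)},\qquad s\le\sqrt{\operatorname{Var}X}+b\sqrt{\frac{2\iota}{n-1}}.
$$

**Theorem A.3 (Bochnak et al., 1998, Section 2.6).** *If $f:(a,\infty)\to\mathbb R$ is semialgebraic, there is an integer $k$ with $|f(x)|\le x^k$ for all large $x$.*

## Appendix B: Technical lemmas

**Lemma B.1.** *If all reactive policies terminate almost surely from every state, Assumption 3.1 holds for some $H$. Under that assumption, an episode of a behavior policy lasts more than $4Hk$ steps with probability at most $2^{-k}$. Every sojourn satisfies*

$$
\mathbb ED\le H,\qquad \mathbb E(D-L)^+\le H/N,\qquad \mathbb ED\le2\,\mathbb E[D\wedge L].
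$$

*Proof.* Under $\beta$, the pair of state and option is a finite Markov chain. The current sojourn ends almost surely, because constant policies terminate. Afterwards, $\beta$ has positive probability of following a terminating path of a reactive policy in its support. The chain is therefore transient. Its expected absorption time is continuous in $\beta$, hence bounded by compactness.

Under Assumption 3.1, comparison with a constant policy bounds the expected remainder of any sojourn by $H$. The expected remainder of an episode is thus at most $2H$ at every moment. Markov's inequality on successive blocks of $4H$ steps gives the tail bound. Finally, $\mathbb E(D-L)^+\le H\,\mathbb P\{D>L\}$. This is at most $H/N$, and also at most $\mathbb E[D\wedge L]$. ∎

**Lemma B.2.** *There are $\sigma^0\in K$ and a function $\lambda^0$ with values in $[0,H]$ and $\lambda^0(z^\bot)=0$ such that $\lambda^0(z)\ge\mathbb E_{\sigma_z^0,\omega}[D+\lambda^0(z')]$ for all $z\in\mathcal Z$ and $\omega$. In particular, $\sigma^0\in K^{2H}$.*

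*Proof.* For $\theta\in(0,1)$, consider the equation of Shapley (1953),

$$
\lambda(z)=\min_{\nu\in K_z}\max_\omega\mathbb E_{\nu,\omega}[D+\theta\lambda(z')],\qquad \lambda(z^\bot)=0.
$$

By contraction it has a unique solution $\lambda_\theta\ge0$. The minimax theorem gives a behavior policy $\beta$ with

$$
\lambda_\theta(z)\le\sum_\omega\beta(\omega\mid z)\,\mathbb E_{\nu,\omega}[D+\theta\lambda_\theta(z')]\qquad\text{for all }z\text{ and }\nu\in K_z.
$$

Run $\beta$ in $\mathcal E$ from a member of $K_z$. By (E), its sojourns satisfy $\mathbb E\lambda_\theta(z_i)\le\mathbb E[D_i+\theta\lambda_\theta(z_{i+1})]$, with $D_i=0$ after termination. Hence $\lambda_\theta(z)\le\mathbb E\sum_iD_i\le H$. Now let $\theta\to1$ along a sequence on which $\lambda_\theta$ and the minimizing distributions converge. ∎

**Lemma B.3.** *In the setting of Section 5, let $f$ be fixed with values in $[-2h,2h]$, and put $a=\iota/(M\mu(z))$. With probability at least $1-6SAe^{-\iota}$, for all $z\in\mathcal Z_\circ$ and $\omega$,*

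$$
0\le\mathbb E_{z,\omega}f-\mathrm{LCB}_M[f](z,\omega)\lesssim\sqrt{a\operatorname{Var}_{z,\omega}f}+ha.
$$

*Proof.* Fix a pair. Given their number $n$, its reports are independent and identically distributed. Theorem A.2 with $b=4h$ gives the left inequality, which is trivial if $n<2$. If $a>1/8$, the right inequality holds because the difference is at most $4h$. Otherwise, the binomial Chernoff bound gives $n\ge M\mu(z)/2\ge2$, except with probability $e^{-M\mu(z)/8}\le e^{-\iota}$. The right inequality then follows from both parts of Theorem A.2. Take a union bound over the pairs. ∎

**Lemma B.4.** *If $\mathcal E$ is $\eta$-entrance-robust, then $\Delta_h(\eta)>0$ for all $h$, and $\Delta_h(\eta)\ge h^{-k}$ for some $k$ and all large $h$. If in addition all $\sigma\in K$ are proper, then $\Delta(\eta)>0$.*

*Proof.* We may assume that some policy is not $\eta$-optimal, since otherwise all margins are infinite. Let $P_{\sigma,\pi}$ be the state transition matrix of $\pi$ in $\mathcal E_\sigma$, which is affine in $\sigma$. Then $\sigma\in K^h$ exactly when, for each $\pi$, the equation $\lambda=\mathbf 1+P_{\sigma,\pi}\lambda$ has a solution in $[0,h]^{\mathcal X}$.

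Thus $K^h$ is compact, and membership is a semialgebraic condition on $(\sigma,h)$. On $K^h$, each $J_\sigma(\pi)$ is a rational function of $\sigma$ without poles. When $K^h$ is nonempty, as it is for $h\ge2H$, the infimum defining $\Delta_h(\eta)$ is therefore attained. By robustness it is positive. The Tarski–Seidenberg theorem shows that $h\mapsto1/\Delta_h(\eta)$ is semialgebraic, so Theorem A.3 applies.

If all $\sigma$ are proper, the expected lengths are continuous on the compact set $K$. Then $K=K^h$ for some $h$. ∎

## Appendix C: Proofs of the lower bounds

### Proof of Theorem 3.4

**Construction.** Put

$$
C=\Big\lfloor\frac{S-1}{m+1}\Big\rfloor\ge\frac S{6m},\qquad \rho=\frac1{4m},\qquad b=\frac{12m^2\Delta}H\le\frac12.
$$

The agent first chooses one of $C$ corridors by descending a fully observed, balanced binary tree. The first action goes left and all others go right. Each corridor has $m$ positions, and each position is a feature.

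Two further features, *win* and *lose*, have one state each and rewards $+1$ and $-1$. They repeat with probability $1-3/H$ and otherwise terminate, so entering them is worth $\pm H/3$. All other rewards are zero. There are $(C-1)+Cm+2\le S$ features.

The parameter $\theta$ consists of a special corridor and a code in $\mathcal U^m$. An action is *correct* if it is the $i$-th code action, played at position $i$ of the special corridor. All other corridor actions are *wrong*. The hidden state at a position is *outbound*, *returning* or *spoiled*.

With probability $1/2$, a corridor is entered at position $1$, outbound if it is special and spoiled otherwise. With probability $1/2$, it is entered spoiled at a uniformly random position.

Each corridor step takes a *side exit* with probability $\rho$. The side exit leads to *win* with probability $1/2$ after a correct action and $1/2-b$ after a wrong one, and otherwise to *lose*. Without a side exit, the agent moves from position $i$ as follows.

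- After a wrong action, or from a spoiled state, it moves to $i+1$, spoiled. Position $m+1$ means termination.
- After a correct action in an outbound state with $i<m$, it moves to $i+1$, outbound.
- After a correct action in a returning state, or in the outbound state at $m$, it moves to $i-1$, returning. Position $0$ means *win*, and we call this exit the *jackpot*.

Unreachable states are deleted. Call the result $\mathcal E^\theta$. In every generalized rewiring, the expected episode length is at most $\lceil\log_2S\rceil+4m+H/3\le H$.

Say that a policy *solves* $\theta$ if it goes to the special corridor and plays the code there. All such policies have the same value in $\mathcal E^\theta$, which is at least $\frac12(1-\rho)^{2m}H/3\ge H/12$. All other policies miss the jackpot and have value at most $0$. So the solving policies are exactly the optimal ones, and exactly the $(H/13)$-optimal ones.

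**Robustness.** A generalized rewiring preserves the law of the next feature given the state and action. It therefore preserves the side exits and the law of the entry position. It also preserves the rule that the position can decrease only by one, and only after a correct action. A reactive policy that plays a wrong action at position $i$ can thus never get below $i$ afterwards, and misses the jackpot.

Fix a generalized rewiring and a policy $\pi$ that does not solve $\theta$. A solving policy has nonnegative value from every state of the special corridor. If $\pi$ chooses another corridor, its value is at most $-2\rho bH/3\le-\Delta$.

Otherwise $\pi$ is wrong at some position, which is the entry position with probability at least $1/(2m)$. Couple $\pi$ with a solving policy until its first wrong action. From then on, $\pi$ earns at most $-2\rho bH/3$ in expectation. Its loss is therefore at least

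$$
\frac1{2m}\cdot\frac{2\rho bH}3=\Delta.
$$

This proves generalized rewire-robustness and $\Delta(0)\ge\Delta$.

**Information.** Let $\mathbb P_\theta$ be the law of the learner's observations and output in $\mathcal E^\theta$. Let $\mathbb P'_\theta$ be this law when corridors are always entered spoiled. Let $\mathbb P_0$ be the law when, in addition, every action is wrong.

Let $F_\theta$ be the event that the output solves $\theta$, or that some episode enters the special corridor at position $1$ and then plays the entire code. The laws $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree until the latter happens. So $\mathbb P'_\theta(F_\theta)=\mathbb P_\theta(F_\theta)\ge1/2$.

Now average over uniform $\theta$. Each episode, and the output, can trigger $F_\theta$ for at most one $\theta$. The average of $\mathbb P_0(F_\theta)$ is thus at most $(n+1)/(CA^m)$.

Under $\mathbb P_0$ there are at most $nm$ corridor steps. Each plays a correct action for a fraction $1/(CA)$ of the parameters. For those parameters it contributes $\rho\,\mathrm{kl}(\frac12-b,\frac12)\le4\rho b^2$ to $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P'_\theta)$, and for the others it contributes nothing. The average divergence is at most $nb^2/(CA)$. By Pinsker's and Jensen's inequalities,

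$$
\frac12\le\frac{n+1}{CA^m}+\sqrt{\frac{nb^2}{2CA}}.
$$

One of the two terms is at least $1/4$. Hence $n+1\ge\frac C4\min\{A^m,A/(2b^2)\}$, which gives the claim. ∎

### Proof of Proposition 3.5

The features form a line: $36m$ gate positions, then $m$ lock positions, then a goal that pays $1$ and terminates. In the gate, action $0$ advances. Action $1$ advances with probability $1/2$ and otherwise terminates. An episode that passes the gate is secretly *marked* if it used action $1$ at least $6m$ times.

The lock has a code $\theta\in\{0,1\}^m$, and the code action always advances. A wrong action terminates a marked episode. In an unmarked episode it advances, but secretly spoils the episode. Spoiled episodes terminate instead of entering the goal. The optimal policies play $0$ in the gate and $\theta$ in the lock, and have value $1$. All others have value at most $1/2$.

The rewiring induced by the uniform behavior policy enters each feature according to the conditional law of the state under that policy. Given that the gate is passed, the number of ones is binomial with parameters $36m$ and $1/3$. By Hoeffding's inequality, the episode is then unmarked with probability at most $e^{-2m}$. It is marked and reaches a given lock position with conditional probability at least $2^{-m}$.

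Each lock position of the rewiring is therefore entered unmarked with probability at most $(2/e^2)^m\le1/9$. In the rewiring, the optimal policies of $\mathcal E$ earn at least $8/9$. A policy with an error in the gate earns at most $1/2$, and one with an error in the lock at most $1/9$. The loss is at least $7/18>1/3$.

Under any learner, an episode is marked with probability at most $2^{-6m}$. Until an episode is marked or plays the whole code, the observations do not depend on $\theta$. For uniform $\theta$, the success probability after $n$ episodes is thus at most $n2^{-6m}+(n+1)2^{-m}\le2(n+1)2^{-m}$. This reaches $1/2$ only if $n+1\ge2^{m-2}$. ∎

## Appendix D: On $q_\star$-realizability

An environment is $q_\star$-realizable if the optimal action values of the underlying MDP have the form $q(\varphi(x),u)$. In deducing rewire-robustness from this property, EVM (Proposition E.1) take optimal policies to be greedy at every feature. This differs from optimality for $J$.

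For example, let two equally likely initial features lead to two states of one feature. Let these states lead to separate features, each offering a choice between rewards $0$ and $1$. This environment is $q_\star$-realizable. A rewiring can cut off one of the two choices, and a policy that errs there still maximizes the return of the rewiring.

We therefore also treat the weaker condition. For proper $\sigma$, let $V_\sigma$ and $Q_\sigma$ be the optimal value functions of the sojourn process of $\mathcal E_\sigma$, and put $g_\sigma(z,\omega)=V_\sigma(z)-Q_\sigma(z,\omega)$. Call $\mathcal E$ *greedy-robust* if, for each proper $\sigma$, every policy with $g_\sigma(z,\pi(z))=0$ for all $z$ is optimal in $\mathcal E$. Let $\rho_\pi(z)$ be the expected number of sojourns of $\pi$ in $z$ in the *real* environment, and define

$$
\operatorname{res}_\sigma(\pi)=\sum_z\rho_\pi(z)\,g_\sigma(z,\pi(z)).
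$$

**Theorem D.1.** *Under Assumption 3.1, a polynomial-time algorithm uses $\tilde O(S^4AH^6/\varepsilon^2)$ episodes and returns a policy $\hat\pi$ with the following guarantee. With probability at least $1-\delta$, there are $\pi$ and $\sigma\in K^h$, where $h=\tilde O(H)$, such that $\operatorname{res}_\sigma(\pi)\le\varepsilon$ and $J(\hat\pi)\ge J(\pi)-\varepsilon$.*

*Proof.* For an integer $k\ge1$ chosen below, put $L'=4Hk$, $\xi=H2^{-k}$ and $n=S(k+1)+1$. Start with any policy $\pi_0$.

In round $j=1,\dots,n$, simulate a new initial distribution as follows. Draw $i\in\{0,\dots,j-1\}$ and $s\in\{0,\dots,L'-1\}$ uniformly, and follow $\pi_i$ for $s$ sojourns. If the episode ends, restart from $p_0$. By (E), the entrance sets of the resulting environment are contained in those of $\mathcal E$. Apply Theorem 3.3 to it, with accuracy $\varepsilon/(4nL')$ and failure probability $\delta/(2n)$. This gives $\pi_j$ and $\sigma_j\in K^h$.

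Let $\rho'_i(z)$ be the expected number of sojourns in $z$ among the first $L'$ sojourns of $\pi_i$ in $\mathcal E$. Round $j$ starts in $z$ with probability at least $\max_{i<j}\rho'_i(z)/(nL')$. The suboptimality of a policy $\pi$ from $z$ in $\mathcal E_\sigma$ is at least $g_\sigma(z,\pi(z))$. Therefore

$$
\sum_z\max_{i<j}\rho'_i(z)\,g_{\sigma_j}(z,\pi_j(z))\le\varepsilon/4.
$$

For each $z$, the quantity $\xi+\max_{i\le j}\rho'_i(z)$ is nondecreasing in $j$ and lies in $[\xi,2^{k+1}\xi]$. It can double at most $k+1$ times. Hence some round $j$ has $\rho'_j\le2\max_{i<j}\rho'_i+\xi$ at every feature.

By Lemma B.1, the expected number of sojourns after the first $L'$ is at most $\xi$. Also $0\le g_{\sigma_j}\le3h$. For this round,

$$
\operatorname{res}_{\sigma_j}(\pi_j)\le\varepsilon/2+3h(S+1)\xi.
$$

Since $h$ depends only polylogarithmically on $k$, some $k=\tilde O(1)$ makes the right side at most $\varepsilon$.

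Finally, estimate each $J(\pi_j)$ to accuracy $\varepsilon/2$ by a median of means, with total failure probability $\delta/2$, and return the policy with the best estimate. Returns have second moment at most $2H^2$, so this costs $\tilde O(nH^2/\varepsilon^2)$ episodes. The $n$ calls to Theorem 3.3 cost $\tilde O(S^4AH^6/\varepsilon^2)$ episodes. ∎

Suppose $\mathcal E$ is greedy-robust. A policy with zero residual can be made greedy by changing it on features it never visits in $\mathcal E$, so it is optimal. By the argument of Lemma B.4, the residuals of suboptimal policies over $K^h$ are bounded below by an inverse polynomial in $h$. With probability at least $1-\delta$, the output of Theorem D.1 is exactly optimal once $\varepsilon$ is below both this bound and the smallest positive value of $J^\star-J(\pi)$.

Suppose instead that $\mathcal E$ is $q_\star$-realizable and that $\Omega$ contains the deterministic actions. Put $v(z)=\max_uq(z,u)$ and $g(z,\omega)=v(z)-\sum_u\omega(u)q(z,u)\ge0$. Summing the Bellman equation over a sojourn gives

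$$
\mathbb E_{\nu,\omega}[R+v(z')]=v(z)-g(z,\omega)\,\mathbb E_{\nu,\omega}D
$$

for every law $\nu$ on $\mathcal X_z$. Hence $V_\sigma=v$ and $g_\sigma\ge g$. Summing the same identity over an episode of $\mathcal E$ gives $J^\star-J(\pi)\le H\operatorname{res}_\sigma(\pi)$. The output of Theorem D.1 is then $(H+1)\varepsilon$-optimal with probability at least $1-\delta$, with no margin required.
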